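# Limits of certifying consensus in total variation regularized optimization with malfunctioning agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when total variation (TV) norm regularization keeps the regular agents of a network in consensus, whatever values the malfunctioning agents broadcast. Xu, Li and Ling gave a sufficient condition for consensus and asked for a tighter one. For differentiable strongly convex costs that are scalar or quadratic, we give a cut condition that is necessary and sufficient for consensus under all faulty values. For quadratic costs, we then ask how closely a polynomial-time test can approach this condition. With $r$ regular agents, there is a test that is conservative by a factor $O(\log r)$ on every network, and by $O(\log r/\log\log r)$ when the regular network has bounded treewidth. No constant factor is attainable unless P = NP, and the factor is $\Omega(\log r/\log\log r)$ under the Exponential Time Hypothesis. The lower bounds hold at treewidth two, where they match the upper bound. They need only identical scalar costs or, in high dimension, a single faulty link and costs of condition number at most two.

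*Keywords:* Decentralized optimization; Robust optimization; Total variation; Hardness of approximation

## 1. Introduction

Suppose that the regular agents $\mathcal R$ of an undirected network wish to solve, at each time $k$,

$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i\in\mathcal R}f_i^k(\tilde x),\tag{1}$$

while the remaining agents malfunction and broadcast arbitrary values. Xu, Li and Ling [1] replace the consensus constraints by a TV norm penalty and take one subgradient step at each time. Their guarantees rest on a condition under which the penalized problem has a consensual solution. In [1, Section 4.2.1] they leave a tighter condition as an open problem.

The condition of [1] involves the faulty values, and for given values it is nearly exact already (Remark 1). However, these values are unknown in advance and change with time, so an advance guarantee must cover all of them. This paper determines, for quadratic costs and up to a factor $\log\log r$, how tight such a guarantee can be if it must be checkable in polynomial time.

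TV regularized consensus is due to Ben-Ameur et al. [2], who relate consensus without faults to the cuts of the network. The explicit thresholds in the examples of [1], and in the later work [3], use the smallest nonzero singular value of the incidence matrix. This kind of test can be conservative by a factor linear in the network size (Example 2). The analyses in [3,4] bound the error under attack without establishing consensus. For other consensus protocols, the exact conditions are known to be hard to decide [5,6]. We know of no earlier complexity bound for TV regularization under arbitrary faulty values.

The closest technical work concerns robust network design. Räcke's theorem [7] yields an $O(\log r)$ approximation of the worst congestion over a set of demands, and our test for general networks is an application of it. Al-Najjar et al. [8] prove $\Omega(\log r/\log\log r)$ hardness, under the Exponential Time Hypothesis, for multicommodity demands in a general polytope. Their result does not cover our problem, in which there is one commodity and the demands form an affine image of a cube. This setting is closer to sparsest cut, which has a factor-two approximation at bounded treewidth [9]. We show that it is nevertheless as hard as the bound of [8] indicates, even at treewidth two.

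The contributions are the following.

1. For scalar or quadratic strongly convex costs, we characterize consensus under all faulty values by a cut condition. For quadratic costs with a common Hessian, the same condition governs the dynamic algorithm of [1] (Section 3.2).
2. For quadratic costs, we give polynomial-time tests that lose $O(\log r)$ in general and $O(\log r/\log\log r)$ at bounded treewidth (Section 3.3).
3. Our main result is that, under the Exponential Time Hypothesis, every polynomial-time test loses $\Omega(\log r/\log\log r)$, already at treewidth two (Section 3.4).

## 2. Problem formulation

We follow the notation of [1]. There are $r$ regular agents $\mathcal R$ and $m$ malfunctioning agents $\mathcal M$, and $\mathcal E$ is the set of edges between regular agents. The neighbors $\mathcal N_i$ of agent $i$ consist of regular ones $\mathcal R_i$ and malfunctioning ones $\mathcal M_i$. An edge between $\mathcal R$ and $\mathcal M$ is a *faulty link*. Agent $j\in\mathcal M$ sends the same value $z_j\in\mathbb R^p$ to all its neighbors. With the time index omitted and $\lambda>0$, the regularized problem is

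$$\min_{x=[x_i]}\ \sum_{i\in\mathcal R}f_i(x_i)+\lambda\sum_{(i,i')\in\mathcal E}\|x_i-x_{i'}\|_1+\lambda\sum_{i\in\mathcal R}\sum_{j\in\mathcal M_i}\|x_i-z_j\|_1.\tag{2}$$

The algorithm of [1], with stepsize $\alpha$ and the convention $\operatorname{sign}(0)=0$, is

$$x_i^k=x_i^{k-1}-\alpha\nabla f_i^k(x_i^{k-1})-\alpha\lambda\Big(\sum_{i'\in\mathcal R_i}\operatorname{sign}(x_i^{k-1}-x_{i'}^{k-1})+\sum_{j\in\mathcal M_i}\operatorname{sign}(x_i^{k-1}-z_j^{k-1})\Big).\tag{3}$$

An *instance* consists of the network, the set $\mathcal M$, the costs and $\lambda$. It is *robustly consensual* if, for every $z=[z_j]$, all blocks of the solution of (2) are equal.

For $v=[v_j]\in[-1,1]^{mp}$, define $y(v)$ and $b_i(v)$ by

$$\sum_{i\in\mathcal R}\nabla f_i(y(v))+\lambda\sum_{j\in\mathcal M}|\mathcal R_j|v_j=0,\qquad b_i(v):=\frac{\nabla f_i(y(v))}{\lambda}+\sum_{j\in\mathcal M_i}v_j.\tag{4}$$

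Thus $b_i(v)$ is the imbalance that agent $i$ must pass on to its regular neighbors, and $\sum_i b_i(v)=0$. For $w\in\mathbb R^r$, put

$$D(w):=\max_{v\in\{-1,1\}^{mp}}\Big\|\sum_{i\in\mathcal R}w_ib_i(v)\Big\|_\infty,\qquad \mathrm{TV}(w):=\sum_{(i,i')\in\mathcal E}|w_i-w_{i'}|.$$

Let $\partial S$ be the set of edges of $\mathcal E$ leaving $S$. The *congestion* of the instance is

$$\chi:=\max_{\emptyset\ne S\subsetneq\mathcal R}\frac{D(1_S)}{|\partial S|}=\max_{w\ \text{nonconstant}}\frac{D(w)}{\mathrm{TV}(w)}.\tag{5}$$

The two maxima agree because $D$ is a seminorm that vanishes on constants. Indeed, $D(w)\le\int D(1_{\{w>t\}})\,dt$, while $\mathrm{TV}(w)=\int|\partial\{w>t\}|\,dt$.

## 3. Analysis of consensus conditions

Section 3.1 states the assumptions. Section 3.2 shows that $\chi\le1$ is the exact condition. Sections 3.3 and 3.4 bound how well it can be tested.

### 3.1. Assumptions

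The first two assumptions hold throughout.

**Assumption 1.** The costs $f_i$ are differentiable and strongly convex.

**Assumption 2.** The regular network $(\mathcal R,\mathcal E)$ is connected, and $r\ge2$.

The computational results need a finite description of the instance.

**Assumption 3.** The costs are quadratic. Their coefficients and $\lambda$ are rational.

The Exponential Time Hypothesis (ETH) [10] implies that satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $2^{o(\nu)}$. We use it only where stated.

### 3.2. The exact condition

The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose that $p=1$ or that the costs are quadratic. Then the instance is robustly consensual if and only if $\chi\le1$.*

If the edges of $\mathcal E$ receive weight $\theta\lambda$ in (2), the same proof gives the condition $\chi\le\theta$. Hence $1/\chi$ is the factor by which the coupling between regular agents can be weakened before consensus can be broken.

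**Remark 1.** Let $A$ be the incidence matrix of the regular network. For given $z$, let $y$ be the best consensual point of (2). Then $y=y(v)$ for some subgradients $v_j$ of $\|\cdot\|_1$ at $y-z_j$. The condition of [1] asks for $u$ with $\|u\|_\infty\le1$ and $(A\otimes I_p)u+b(v)=0$. If no entry of any $y-z_j$ is zero, this is exactly the optimality condition of (2) at that point, so it is also necessary. The difficulty lies in covering all $z$.

**Example 1.** For $f_i(x)=(x-a_i)^2/2$, with $\bar a$ the mean of the $a_i$, Theorem 1 reads

$$\frac1\lambda\Big|\sum_{i\in S}(a_i-\bar a)\Big|+\sum_{j\in\mathcal M}\Big||\mathcal R_j\cap S|-\frac{|\mathcal R_j||S|}{r}\Big|\le|\partial S|\quad\text{for all }S.$$

Take the triangle of [1, Example 1], where $a=(1,2,3)$ and agents 1 and 2 each have their own malfunctioning neighbor. The three cuts give $1/\lambda+1\le2$, $1\le2$ and $1/\lambda+2/3\le2$. So consensus holds for all faulty values exactly when $\lambda\ge1$. The threshold observed in [1] for the particular values $z_j=10$ is about $0.44$.

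The congestion also governs the iterates. Let $\bar x^k$ be their average over $\mathcal R$, and let $\chi^k$ be the congestion at time $k$. The next result is proved in Appendix B.

**Proposition 1.** *Let $f_i^k(x)=\frac12(x-a_i^k)^TH^k(x-a_i^k)$, where $0\prec\mu I\preceq H^k\preceq LI$.*

*(i) If $\chi^k\le1$ for all $k$ and $\alpha\le1/(2L)$, then for every sequence of faulty values, (3) satisfies*

$$\limsup_{k\to\infty}\sum_{i\in\mathcal R}\|x_i^k-\bar x^k\|^2\le\frac{8\alpha\lambda^2p}{\mu}\sum_{i\in\mathcal R}|\mathcal N_i|^2.$$

*(ii) If the costs do not depend on $k$ and $\chi>1$, there are constant faulty values and $\eta>0$ such that $\liminf_k\sum_i\|x_i^k-\bar x^k\|^2\ge\eta$ for all sufficiently small $\alpha$.*

### 3.3. Polynomial-time tests

A *test* is an algorithm that reads an instance satisfying Assumption 3 and accepts it only if it is robustly consensual. Every computable sufficient condition is a test. A test has *loss* $\rho(r)$ if it accepts every instance with $\chi\le1/\rho(r)$. Like the condition of [1], a test is told which agents are malfunctioning. This only strengthens our lower bounds.

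**Example 2.** Applied to all faulty values, the singular value criterion of [1, Example 1] requires $\max_v\|b(v)\|\le\sigma_{\min}$, where $\sigma_{\min}$ is the smallest nonzero singular value of $A$. Take a complete regular network with $r$ even and costs $x^2/2$, and give each agent two malfunctioning neighbors of its own. Then $\chi=4/r$ and $\sigma_{\min}=\sqrt r$, but $\|b(v)\|$ can equal $2\sqrt r$. The loss is therefore at least $r/4$.

Better tests check (5) on a short list of vectors, known in the flow literature as a congestion approximator [11]. The following lemma is proved in Appendix C.

**Lemma 1.** *From $(\mathcal R,\mathcal E)$ one can compute in polynomial time a number $\rho=O(\log r)$ and a list $\mathcal F$ of nonconstant vectors in $\{-1,0,1\}^r$ such that every $S\subseteq\mathcal R$ has a representation*

$$1_S=\text{constant}+\sum_{w\in\mathcal F}\theta_ww,\qquad\sum_{w\in\mathcal F}|\theta_w|\,\mathrm{TV}(w)\le\rho|\partial S|.\tag{6}$$

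*If the treewidth is at most a fixed constant, one can achieve $\rho=O(\log r/\log\log r)$.*

Let $\hat\chi:=\max_{w\in\mathcal F}D(w)/\mathrm{TV}(w)$. By (5) and (6), $\hat\chi\le\chi\le\rho\hat\chi$. For quadratic costs $b(v)$ is affine in $v$. The maximum over $v$ in each coordinate of $D(w)$ is then a sum of absolute values of coefficients, so $\hat\chi$ is computable in polynomial time. Accepting when $\rho\hat\chi\le1$ proves the following.

**Theorem 2.** *Under Assumption 3, there is a polynomial-time test with loss $O(\log r)$. For every fixed bound on the treewidth of the regular network, there is one with loss $O(\log r/\log\log r)$.*

The list $\mathcal F$ does not depend on the costs, so one list serves all times $k$.

### 3.4. Lower bound

We first construct a hard family of demands. For a graph $G=(V,E)$ and vectors $c_1,\dots,c_m\in\mathbb Z^V$, write $D_G(x):=\sum_j|\langle c_j,x\rangle|$, and let $\mathrm{TV}_G$ be the total variation on $G$. The following lemma is proved in Appendix D.

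**Lemma 2.** *There is an absolute constant $C$ with the following property. Given a 3-CNF formula of size $s$ and an integer $h\ge2$, one can construct in time $s^{O(h)}$ a connected series-parallel graph $G$ with at least $7^h$ edges, integer vectors $c_j$ that each sum to zero, and an integer $W\ge h$. All these numbers have magnitude $s^{O(h)}$, and:*

*(i) if the formula is satisfiable, then $D_G(x)>W\,\mathrm{TV}_G(x)$ for some $x$;*

*(ii) otherwise, $D_G(x)\le(C/h)\,W\,\mathrm{TV}_G(x)$ for all $x$.*

The vectors $c_j$ have entries of both signs, whereas a broadcasting agent pulls all its neighbors toward one value. The next lemma, proved in Appendix E, realizes these demands in each of two classes of instances. In both classes the regular network has treewidth at most two.

- **Class A.** The dimension is $p=1$ and every cost is $x^2/2$. Each regular agent has at most one malfunctioning neighbor, and there are at most $\sqrt r$ faulty links.
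- **Class B.** There is exactly one faulty link. The costs are $\frac12x^TH_ix$ with $\frac23I\preceq H_i\preceq\frac43I$, and the dimension is part of the input.

In both classes $\chi$ is independent of $\lambda$, so tuning the penalty cannot restore consensus.

**Lemma 3.** *Given a formula and $h$ as in Lemma 2, one can construct in time $s^{O(h)}$ an instance of either class with $r\ge7^h$, such that $\chi>1$ if the formula is satisfiable and $\chi\le(C+6)/h$ otherwise.*

**Theorem 3.** *The following statements hold even for tests that operate only on Class A, or only on Class B.*

*(i) Unless P = NP, no polynomial-time test has constant loss.*

*(ii) There is an absolute constant $c>0$ such that, under ETH, no polynomial-time test has loss $c\log r/\log\log r$ for all large $r$.*

**Proof.** Run a test with loss $\rho$ on the instance of Lemma 3. If the formula is satisfiable, the test rejects by Theorem 1. Otherwise it accepts, provided that $\rho(r)\le h/(C+6)$. For constant $\rho$, a constant $h$ suffices, which proves (i).

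For (ii), let the formula have $\nu$ variables and no repeated clauses, so that $s=\nu^{O(1)}$. Take $h=\lceil\sqrt\nu\rceil$. Then $\log r=O(h\log h)$, while $r\ge7^h$ gives $\log\log r\ge\log h$. Hence $c\log r/\log\log r\le h/(C+6)$ for a small enough absolute constant $c$. The test would decide satisfiability in time $2^{O(\sqrt\nu\log\nu)}$, contrary to ETH. □

Theorems 2 and 3 together give the exact order at bounded treewidth.

**Corollary 1.** *Assume ETH and Assumption 3. For every fixed $\tau\ge2$, the best loss of a polynomial-time test on regular networks of treewidth at most $\tau$ is of order $\log r/\log\log r$.*

**Remark 2.** The strength of the bound for Class A comes from broadcasting. Suppose that a malfunctioning agent may send different values on different links, so that each link acts as a separate agent. With costs $x^2/2$,

$$D(1_S)=\frac1r\sum_{i,i'\in\mathcal R}|\mathcal M_i|\,|1_S(i)-1_S(i')|.$$

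Then $1/\chi$ is a sparsest cut value. It can be approximated within $O(\sqrt{\log r}\log\log r)$ in general [12], and within two at bounded treewidth [9]. The exact tolerance to the weaker adversary is thus the harder one to approximate.

## 4. Conclusion

For scalar or quadratic strongly convex costs, TV regularization gives consensus under all faulty values exactly when a cut condition holds. For quadratic costs, this condition can be tested in polynomial time within a factor $O(\log r)$. Under ETH, that factor can be improved by at most order $\log\log r$, and this improvement is achieved at bounded treewidth.

Whether it can be achieved on every network remains open, as does an exact condition for nonquadratic vector costs. Our lower bounds concern consensus. They do not exclude error bounds that tolerate disagreement, such as those of [3,4].

## Appendix A. Proof of Theorem 1

**Proof.** Let $\operatorname{Sign}$ denote the subdifferential of $\|\cdot\|_1$. For a direction $w=[w_i]\in\mathbb R^{rp}$, let $w^l\in\mathbb R^r$ collect the $l$th coordinates. At the point whose blocks all equal $y$, the directional derivative of the objective of (2), divided by $\lambda$, is

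$$P(w)=\frac1\lambda\sum_i\langle\nabla f_i(y),w_i\rangle+\sum_l\mathrm{TV}(w^l)+\sum_j\sum_{i\in\mathcal R_j}\max_{\sigma\in\operatorname{Sign}(y-z_j)}\langle\sigma,w_i\rangle.\tag{A.1}$$

That point is the unique solution if and only if $P(w)\ge0$ for all $w$.

*Necessity.* Given $v\in\{-1,1\}^{mp}$, set $y=y(v)$ and $z_j=y-v_j$. Then $\operatorname{Sign}(y-z_j)=\{v_j\}$, so by (4) the point $y$ is the unique best consensual point. If the instance is robustly consensual, this point solves (2). Take $w^l=\pm1_S$ for one $l$, with the other coordinates zero. Then $P(w)\ge0$ gives $\|\sum_{i\in S}b_i(v)\|_\infty\le|\partial S|$. Hence $\chi\le1$.

*Sufficiency.* Let $\chi\le1$, fix $z$, and let $y$ be the best consensual point. Then $y=y(v)$ for some $v_j\in\operatorname{Sign}(y-z_j)$.

For quadratic costs $b$ is affine, so the maximum defining $D$ is unchanged if $v$ ranges over the whole cube. Therefore

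$$P(w)\ge\sum_i\langle b_i(v),w_i\rangle+\sum_l\mathrm{TV}(w^l)\ge\sum_l\big(\mathrm{TV}(w^l)-D(w^l)\big)\ge0.$$

For $p=1$, write $w=w_+-w_-$ in positive and negative parts. Each term of (A.1) splits accordingly, so $P(w)=P(w_+)+P(-w_-)$. Obtain $v^+$ from $v$ by setting $v_j^+=1$ whenever $z_j=y$. Then $v^+\in\{-1,1\}^m$ and $v^+\ge v$. Hence $y(v^+)\le y$, and $f_i'(y)\ge f_i'(y(v^+))$ for all $i$. It follows that

$$P(w_+)\ge\langle b(v^+),w_+\rangle+\mathrm{TV}(w_+)\ge0.$$

Setting the tied entries to $-1$ gives $P(-w_-)\ge0$ in the same way. □

## Appendix B. Proof of Proposition 1

**Proof.** (i) Consider one step $x^+=x-\alpha g$ of (3) and omit time indices. Put $d_i=x_i-\bar x$ and $v_j=\operatorname{sign}(\bar x-z_j)$. Monotonicity of the sign function gives $\langle\operatorname{sign}(x_i-z_j),d_i\rangle\ge\langle v_j,d_i\rangle$. Since $\sum_id_i=0$, we may replace $\bar x$ by $y(v)$ in $\sum_i\langle H(\bar x-a_i),d_i\rangle$. Thus

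$$\langle g,d\rangle\ge\sum_id_i^THd_i+\lambda\Big(\sum_i\langle b_i(v),d_i\rangle+\sum_l\mathrm{TV}(d^l)\Big)\ge\sum_id_i^THd_i,$$

where the last step uses $\chi\le1$ as in Appendix A.

Up to a vector common to all agents, $g_i$ is the sum of $Hd_i$, $\lambda b_i(0)$, and $\lambda$ times the sign terms of (3). The cut $\{i\}$ gives $\|b_i(0)\|_\infty\le|\mathcal N_i|$. Put $Z=\lambda^2p\sum_i|\mathcal N_i|^2$. After its mean is removed, $g$ has squared norm at most $2L\sum_id_i^THd_i+8Z$. Consequently,

$$\|d^+\|^2\le\|d\|^2-2\alpha(1-\alpha L)\sum_id_i^THd_i+8\alpha^2Z\le(1-\alpha\mu)\|d\|^2+8\alpha^2Z.$$

Iterating this inequality proves (i).

(ii) By Theorem 1, some $z$ makes the solution $x^*$ of (2) nonconsensual. If this $z$ is held fixed, (3) is a subgradient method for (2). Its directions satisfy $\langle g,x-x^*\rangle\ge\mu\|x-x^*\|^2$ and $\|g\|\le L\|x-x^*\|+O(1)$. Expanding $\|x^+-x^*\|^2$ gives $\limsup_k\|x^k-x^*\|^2=O(\alpha)$ for small $\alpha$, which proves (ii). □

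## Appendix C. Proof of Lemma 1

**Proof.** *General networks.* A decomposition tree is a rooted tree whose leaves are the agents of $\mathcal R$. Each tree node is mapped to an agent, and each leaf to itself. Each tree edge $f$ is mapped to a path $P_f$ between the images of its ends. Let $S_f$ be the set of leaves below $f$. Räcke [7] computes in polynomial time a distribution over polynomially many such trees for which

$$\mathbb E\sum_{f:\,e\in P_f}|\partial S_f|\le\rho=O(\log r)\quad\text{for every }e\in\mathcal E.$$

Let $\mathcal F$ consist of the nonconstant vectors $1_{S_f}$. In one tree, let $\theta_f$ be the value of $1_S$ at the image of the lower end of $f$, minus its value at the image of the upper end. Telescoping from the root gives $1_S=\text{constant}+\sum_f\theta_f1_{S_f}$. Moreover, $|\theta_f|\le|P_f\cap\partial S|$. Averaging over the trees gives (6).

*Treewidth at most $\tau$.* We may assume $r\ge4$. By [13], one can compute in polynomial time a rooted binary tree decomposition of depth $O(\log r)$ whose bags have at most $3\tau+3$ agents. We group consecutive levels, a device also used for sparsest cut in [14]. Let $\ell=\lceil\log_2\log_2r\rceil$, and let $X_t$ be the union of the bags of depth less than $t\ell$. Then

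$$\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_T=\mathcal R,\qquad T=O(\log r/\log\log r).$$

Let $U$ be a component of the regular network with $X_t$ removed, and let $N(U)\subseteq X_t$ be its set of outside neighbors. All bags meeting $U$ lie in one subtree rooted at depth $t\ell$. The root bag of this subtree contains $N(U)$, and its top $\ell$ levels cover $U\cap X_{t+1}$. Hence

$$Y_U:=N(U)\cup(U\cap X_{t+1})\quad\text{satisfies}\quad|Y_U|\le2^\ell(3\tau+3)\le6(\tau+1)\log_2r.$$

For each such $U$ and each 0–1 assignment on $N(U)$, fix a 0–1 extension to $U$ that minimizes the variation on the edges meeting $U$. Finding it is a minimum cut problem.

Given $S$, let $w_t$ equal $1_S$ on $X_t$ and the fixed extensions elsewhere. Then $w_0$ is constant, $w_T=1_S$, and $\mathrm{TV}(w_t)\le|\partial S|$. The difference $w_{t+1}-w_t$ vanishes on $X_t$, so it is the sum of its restrictions $w_{t,U}$ to the components $U$. No edge joins two components, and so

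$$\sum_U\mathrm{TV}(w_{t,U})=\mathrm{TV}(w_{t+1}-w_t)\le2|\partial S|.$$

Every component of the next level that lies in $U$ has its outside neighbors in $Y_U$. Therefore $w_{t,U}$ depends only on $S\cap Y_U$, and it has at most $r^{6(\tau+1)}$ possible values. Listing the nonconstant ones for all $t$ and $U$ gives (6) with $\rho=2T$. □

## Appendix D. Proof of Lemma 2

The graph is built by recursive edge replacement, as in [8,9]. We measure agreement by a collision probability, as in [15], and encode labels by signs inside an $\ell_1$ norm, in the spirit of [16]. The demands at each level test the entire history of the recursion. For an unsatisfiable formula, this makes variation created at one level contribute geometrically less at each later level.

**Proof.** *Step 1: a consistency game.* We use the PCP theorem in the following form [17,18]. There are a constant $\varepsilon\in(0,1)$ and a polynomial-time transformation of 3-CNF formulas into formulas with three distinct variables per clause. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment violates at least a fraction $\varepsilon$ of the new clauses.

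Let the new formula have $n$ clauses. Number the satisfying assignments of each clause $q$ by $a\in\{1,\dots,7\}$, and call them answers. Let $\pi(q,a,t)\in\{0,1\}$ be the value that answer $a$ gives to the variable $t$ of $q$.

Draw a uniform clause $q$ and a uniform variable $t$ of $q$. Given $t$, draw an independent copy $q'$ of $q$. Draw answers $a$ and $a'$ independently, from any distributions that depend only on $q$ and on $q'$, respectively. If the formula is unsatisfiable, then

$$\Pr[\pi(q,a,t)=\pi(q',a',t)]\le1-\varepsilon/3=:\gamma^2.\tag{D.1}$$

To see this, sample $\pi(q',a',t)$ in advance for every variable $t$. The result is an assignment independent of $(q,a,t)$. It violates $q$ with probability at least $\varepsilon$, and it then differs from $a$ on at least one of the three variables.

*Step 2: the graph.* Let $G_0$ be one oriented edge. Obtain $G_l$ from $G_{l-1}$ by replacing every edge with $n$ parallel paths, one per clause. Each path has seven edges, one per answer, oriented like the replaced edge. The edges of $G_l$ are thus the words $(q_1,a_1,\dots,q_l,a_l)$, which we abbreviate as $(\mathbf q,\mathbf a)$. Set $G=G_h$. Its vertex set contains that of every $G_l$.

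For a vector $x$ on the vertices, let $\delta_l(e)$ be the increment of $x$ along the edge $e$ of $G_l$. For every edge $e$ of $G_{l-1}$ and every clause $q$,

$$\sum_a\delta_l(e,q,a)=\delta_{l-1}(e).\tag{D.2}$$

For a function $\phi$ on the edges of $G_l$, put $\|\phi\|:=n^{-l}\sum_e|\phi(e)|$. Then $\mathrm{TV}_G(x)=n^h\|\delta_h\|$.

*Step 3: the demands.* For $1\le l\le h$, a sequence of variables $\mathbf t=(t_1,\dots,t_l)$ and $\omega\in\{0,1\}^l$, define

$$\Lambda_{\mathbf t,\omega}(\phi):=\sum_{\mathbf q:\ t_k\in q_k\ \forall k}\ \sum_{\mathbf a}(-1)^{\langle\omega,\boldsymbol\pi\rangle}\phi(\mathbf q,\mathbf a),\qquad\boldsymbol\pi:=\big(\pi(q_k,a_k,t_k)\big)_{k\le l}.$$

Let the pairs $(q_k,t_k)$ be independent and distributed as in Step 1, and let $\omega$ be uniform. Define the seminorm

$$N_l(\phi):=(6n)^{-l}\sum_{\mathbf t,\omega}|\Lambda_{\mathbf t,\omega}(\phi)|=\mathbb E_{\mathbf t,\omega}\Big|\mathbb E_{\mathbf q\mid\mathbf t}\sum_{\mathbf a}(-1)^{\langle\omega,\boldsymbol\pi\rangle}\phi(\mathbf q,\mathbf a)\Big|.\tag{D.3}$$

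Let the $c_j$ be the coefficient vectors of the linear forms $x\mapsto(6n)^{h-l}\Lambda_{\mathbf t,\omega}(\delta_l)$, over all $l,\mathbf t,\omega$. They are integral, and they sum to zero because the forms vanish on constants. With $W:=(h-1)6^h$, every nonconstant $x$ satisfies

$$\frac{D_G(x)}{W\,\mathrm{TV}_G(x)}=\frac{\sum_{l=1}^hN_l(\delta_l)}{(h-1)\|\delta_h\|}.\tag{D.4}$$

All sizes and numbers are $s^{O(h)}$.

*Step 4: satisfiable formulas.* Let $a^*(q)$ be the answers given by a satisfying assignment. Let $x$ increase from 0 to 1 along $G_0$. Whenever an edge is replaced, put its whole increment on edge $a^*(q)$ of each path $q$. Then $\delta_l(\mathbf q,\mathbf a)=1$ if $a_k=a^*(q_k)$ for all $k$, and it is zero otherwise. On these words $\boldsymbol\pi$ depends only on $\mathbf t$. Hence $N_l(\delta_l)=1$ for all $l$, and $\|\delta_h\|=1$. The ratio (D.4) is $h/(h-1)>1$, which proves (i).

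*Step 5: decay for unsatisfiable formulas.* A *strategy* at level $l$ assigns a probability distribution $\sigma_l(\cdot\mid e,q)$ on answers to every edge $e$ of $G_{l-1}$ and every clause $q$. It defines the linear map

$$(T_l\phi)(e,q,a):=\phi(e)\,\sigma_l(a\mid e,q).$$

We claim that for all strategies, all $1\le l\le h$ and $0\le k\le l$, and all $\phi$ on the edges of $G_k$,

$$N_l(T_l\cdots T_{k+1}\phi)\le\gamma^{l-k}\|\phi\|.\tag{D.5}$$

By the triangle inequality, it suffices to treat the indicator $\phi$ of one word $e$. The first $k$ rounds then contribute to the inner expectation in (D.3) only a sign and the conditional probability of the clauses of $e$. This probability averages to $n^{-k}=\|\phi\|$. The left side of (D.5) is therefore

$$\|\phi\|\cdot\mathbb E_{\mathbf t,\omega}\Big|\mathbb E\big[(-1)^{\langle\omega,\boldsymbol\pi\rangle}\mid\mathbf t,\omega\big]\Big|,$$

where the vectors now cover only rounds $k+1,\dots,l$, and the answers are drawn successively from the strategies, starting at $e$.

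By the Cauchy–Schwarz inequality and orthogonality of the signs, the square of the second factor is at most $\Pr[\boldsymbol\pi=\boldsymbol\pi']$. Here $\boldsymbol\pi$ and $\boldsymbol\pi'$ come from two runs that are independent given $\mathbf t$. Reveal both runs one round at a time. The new triple $(t,q,q')$ is independent of the past. Given the past, the distribution of each answer depends only on its own clause. So (D.1) applies in every round, and $\Pr[\boldsymbol\pi=\boldsymbol\pi']\le\gamma^{2(l-k)}$. This proves (D.5).

*Step 6: arbitrary vectors.* Fix $x$. If $\delta_{l-1}(e)\ne0$, choose $\sigma_l(\cdot\mid e,q)$ proportional to the positive part of $\operatorname{sign}(\delta_{l-1}(e))\,\delta_l(e,q,\cdot)$. Otherwise choose it arbitrarily. By (D.2), this positive part has sum at least $|\delta_{l-1}(e)|$. Hence every nonzero entry of $T_l\delta_{l-1}$ has the same sign as the corresponding entry of $\delta_l$, and no larger magnitude.

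Put $\phi_0:=\delta_0$ and $\phi_l:=\delta_l-T_l\delta_{l-1}$. Since $T_l$ preserves $\|\cdot\|$, we obtain $\|\phi_l\|=\|\delta_l\|-\|\delta_{l-1}\|$ for $l\ge1$. Consequently,

$$\delta_l=\sum_{k=0}^lT_l\cdots T_{k+1}\phi_k,\qquad\sum_{k=0}^h\|\phi_k\|=\|\delta_h\|.$$

Applying (D.5) gives

$$\sum_{l=1}^hN_l(\delta_l)\le\sum_{k=0}^h\|\phi_k\|\sum_{l\ge k}\gamma^{l-k}=\frac{\|\delta_h\|}{1-\gamma}.$$

By (D.4), statement (ii) holds with $C=2/(1-\gamma)$. □

## Appendix E. Proof of Lemma 3

**Proof.** *The network.* Take $G=(V,E)$, $c_1,\dots,c_m$ and $W$ from Lemma 2. Put $K:=1+\max_{j,u}|c_j(u)|$ and $B:=mK|V|$. For each $u\in V$, build a cluster of regular agents around a *hub* $u$ as follows.

1. Replace each edge of $G$ by $W$ two-edge paths between its hubs. Assign the middle agents to either of the two clusters.
2. For each $j$ and $u$, create $K+c_j(u)$ *ports*. Join each port to malfunctioning agent $j$, and to hub $u$ by $h$ two-edge paths. The ports and these middle agents belong to the cluster of $u$.
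3. Attach pendant agents to the hubs until all clusters have a common size $Q\ge(hB)^2$, with $Q$ as small as possible.

The regular network arises from $G$ by adding pendant edges, duplicating edges and subdividing them. It is therefore connected and has treewidth at most two. It has $r=Q|V|$ agents, where $7^h\le r\le s^{O(h)}$. There are $B\le\sqrt r$ faulty links, and $|\mathcal R_j|=K|V|$ for every $j$.

For $w\in\mathbb R^r$, let $x$ be its restriction to the hubs, and let $w'$ be the extension of $x$ that is constant on each cluster. The triangle inequality along the two-edge paths gives the first two bounds below. The third follows from the second, because every agent other than a hub or a port is adjacent to its own hub:

$$W\,\mathrm{TV}_G(x)\le\mathrm{TV}(w),\qquad\sum_{i\ \text{port}}|w_i-w_i'|\le\frac{\mathrm{TV}(w)}h,\qquad\|w-w'\|_1\le2\,\mathrm{TV}(w).\tag{E.1}$$

*Class A.* With costs $x^2/2$, (4) gives $b(v)=\sum_jv_j\hat c_j$, where $\hat c_j:=1_{\mathcal R_j}-K/Q$. So the seminorm $D$ of this instance is

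$$D_A(w)=\sum_j|\langle\hat c_j,w\rangle|.$$

The entries of $\hat c_j$ over the cluster of $u$ sum to $c_j(u)$. Hence $D_A(w')=D_G(x)$, and also $\mathrm{TV}(w')=W\,\mathrm{TV}_G(x)$. If the formula is satisfiable, Lemma 2(i) and (5) give $\chi>1$.

Otherwise, use Lemma 2(ii), (E.1) and $mK/Q=B/r\le1/h$ to obtain

$$D_A(w)\le D_G(x)+\sum_{i\ \text{port}}|w_i-w_i'|+\frac Br\|w-w'\|_1\le\frac{C+3}h\,\mathrm{TV}(w).$$

*Class B.* Keep the regular network. Replace all malfunctioning agents by one agent, linked to a single hub $o$. Let $J:=9r^2m$ and $p:=mJ+1$, and number the coordinates from 0. Let $g_i\in\mathbb R^p$ consist of a zero followed by $J$ copies of $(\hat c_1(i),\dots,\hat c_m(i))$. With $e_0$ the unit vector of coordinate 0, set

$$H_i:=I+\frac rJ\big(e_0g_i^T+g_ie_0^T\big).$$

Since $g_i\perp e_0$ and $\|g_i\|\le\sqrt{mJ}$, the second term has spectral norm at most $1/3$. Also $\sum_ig_i=0$, so $\sum_iH_i=rI$ and $y(v)=-\lambda v/r$. Therefore

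$$b_i(v)=\Big(1_{\{i=o\}}-\frac1r\Big)v-\frac1J\big(\langle g_i,v\rangle e_0+\langle e_0,v\rangle g_i\big).$$

Let $\bar w$ be the mean of $w$. The largest absolute value over $v$ of coordinate 0 of $\sum_iw_ib_i(v)$ is $|w_o-\bar w|+D_A(w)$. For any other coordinate it is $|w_o-\bar w|+|\langle\hat c_j,w\rangle|/J$ for some $j$, which is no larger. Thus

$$D(w)=|w_o-\bar w|+D_A(w).$$

If the formula is satisfiable, this again gives $\chi>1$. Finally, by (E.1),

$$|w_o-\bar w|\le\mathrm{TV}_G(x)+\frac{\|w-w'\|_1}r\le\Big(\frac1W+\frac2r\Big)\mathrm{TV}(w)\le\frac3h\,\mathrm{TV}(w).$$

So $\chi\le(C+6)/h$ if the formula is unsatisfiable. □
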